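\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\cE}{\mathcal{E}}
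\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dv}{\mathrm{div}\,}

\begin{document}
\numberwithin{equation}{section}

\title{\bf Sample Rotations Are Locally Uniform:\\ Eigenvector Universality from Smoothness Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rotate-and-solve classifiers express the Fisher discriminant in a basis of sample eigenvectors. In high dimensions most of these eigenvectors are inconsistent, and their distribution has been known only in special models. We show that they obey a general law. If the log-density of a random matrix has Hessian bounded below by $-\tau^{-2}$ and the mean eigenvalue spacing is much smaller than $\tau$, then almost every block of consecutive eigenvectors is, in total variation, a uniformly random basis of its own span. The proof uses no independence, limiting spectrum or local law. It covers dependent entries that are only uniformly integrable, and Gaussian perturbations of an arbitrary bounded matrix down to the localization threshold. Where a local law for the eigenvalues is available, the conclusion holds for every block. For the rotation of Hao, Dong and Fan, computed from $n$ observations in any dimension $p\geq n/2$, we find that $k$ eigenvectors in a typical block of $m$ are uniform when $km^2=o(n)$, and that this threshold is sharp. Outside the spikes and about $\sqrt n$ further coordinates, the rotated discriminant is Gaussian noise with a piecewise constant variance.
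\end{abstract}

\section{Introduction}
Two normal populations $N(\bmu_1,\bSigma)$ and $N(\bmu_2,\bSigma)$ in $\mathbb{R}^p$ are best separated by a hyperplane with normal vector $\bbeta=\bSigma^{-1}\bdelta$, where $\bdelta=\bmu_1-\bmu_2$. When $p$ is large, methods such as LPD \citep{CL} and ROAD \citep{FFT} learn this hyperplane well if $\bbeta$ is sparse. Sparsity depends on the basis, and \cite{HDF} proposed to create it by passing to the eigenvectors $\hat\bU$ of
\begin{equation}\label{tot}
\hat\bSigma^{tot}_\rho=\hat\bSigma+\rho\hat\bdelta\hat\bdelta^\top,\qquad \rho>0 .
\end{equation}
Here $\hat\bSigma$ is the pooled sample covariance matrix of $n=n_1+n_2$ observations, with divisor $n$, and $\hat\bdelta$ is the difference of the sample means. They proved that the population version of this rotation sparsifies $\bbeta$ when $\bSigma$ is spiked. They left open the behavior of $\hat\bU^\top\bbeta$ when $p$ is comparable to or larger than $n$, a gap also noted by \cite{CT}. Consistency theory describes the few columns of $\hat\bU$ that belong to spikes. The classifier, however, selects its features among all the columns. To know how much sparsity the rotation creates, one needs the distribution of the inconsistent ones.

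In random matrix theory this is the problem of eigenvector universality. For Wigner matrices, projections of eigenvectors on fixed directions are asymptotically normal. This was shown under moment matching by \cite{TV} and \cite{KY13}, and in general by \cite{BY}. \cite{Be} treated Wigner perturbations of a matrix with a regular spectrum, \cite{MY} obtained joint normality, and \cite{BL} recently gave quantitative results using relative entropy along the eigenvector flow. \cite{ALM} found Gaussian scale mixtures for independent heavy-tailed entries. For sample covariance matrices, \cite{LP} computed averaged overlaps, \cite{BKYY} and \cite{DLY} proved normality, and \cite{Ny} proved eigenstate thermalization. These normality results rest on local laws for the resolvent, and therefore on independence and on regularity of the spectrum. They describe a limited number of projections of each eigenvector.

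In this paper we show that the Gaussian behavior has a simpler cause and holds far more widely. Take $m$ consecutive eigenvectors and replace them by a uniformly random orthonormal basis of their span. We prove that for most such blocks no test can detect the replacement, even if it knows the model, all eigenvalues and all other eigenvectors. The assumptions are a one-sided bound on the Hessian of the log-density and a bound on the distance between two quantiles of the spectrum. The entries may be dependent and heavy-tailed, and the spectrum may be irregular at every scale. Because the distance is total variation, the result covers all projections, and all other functions of the eigenvectors, at once. For (\ref{tot}) we determine the exact order of the block length at which it fails. Two limitations should be stated. The method needs a smooth density, so it does not cover discrete entries. It also leaves the local variances unidentified, which is what local laws provide when they apply.

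Invariance under rotations within narrow spectral windows is a standard heuristic in physics \citep{FK}. Our use of a logarithmic Sobolev inequality to obtain local equilibrium follows the entropy method of \cite{GPV}, and \cite{BS} used entropy in another way for eigenvectors of random regular graphs. The key observation here is that the Fisher information for rotating two eigenvectors into each other is bounded by a product of increments of two \emph{monotone} sequences. These bounds telescope along the spectrum, and no local estimate is needed.

Section 2 gives the general theory. Section 3 applies it to the rotation (\ref{tot}) and to the rotated discriminant. The proofs are in the appendix. We write $\|\cdot\|_2$ for the Euclidean norm of a vector, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms of a matrix. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

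\section{A family of random matrices and their eigenvectors}
Let $\bY$ be a random element of a space $\mathbb{M}$, which consists either of all real $N\times p$ matrices or of all real symmetric $N\times N$ matrices (then $p=N$). We give $\mathbb M$ the trace inner product and put $r=\min(N,p)$.

\medskip
{\bf Condition 1} (Smoothness at Scale $\tau$): $\bY$ has a positive $C^2$ density $f$ on $\mathbb M$ with $\nabla^2\log f\succeq-\tau^{-2}\bI$.
\medskip

The condition holds for
\begin{equation}\label{div}
\bY=\bA+\tau\bG,
\end{equation}
where $\bG$ is standard Gaussian in $\mathbb M$ and $\bA$ is any random matrix independent of $\bG$. This includes every Gaussian matrix whose covariance operator is at least $\tau^2\bI$. It also holds for independent Student or logistic entries, and for every Gibbs density $e^{-H}$ with $\nabla^2H\preceq\tau^{-2}\bI$, convex or not.

Write $\bY=\sum_{j=1}^r\sigma_j\bv_j\bu_j^\top$, where almost surely $\sigma_1>\dots>\sigma_r$. This is the singular value decomposition in the rectangular case, and the spectral decomposition, with $\bv_j=\bu_j$, in the symmetric case. Each pair $(\bv_j,\bu_j)$ receives an independent uniform sign. We call the $\bu_j$ eigenvectors in both cases.

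A \emph{window} is a set $I$ of consecutive indices. Let $\bU_I$ and $\bV_I$ collect the corresponding vectors, and let $\bP_I=\bU_I\bU_I^\top$. Let $\cF_I$ be the $\sigma$-field generated by $\bsigma=(\sigma_1,\dots,\sigma_r)$, by the pairs $(\bv_j,\bu_j)$ with $j\notin I$, and by $\bV_I\bU_I^\top$. It determines $\bP_I$, and leaves undetermined only the choice of the basis $\bU_I$ in the range of $\bP_I$. Define
\[
\Delta_k(I)=\max_{J\subset I,\ |J|=k}\ \E\, d_{TV}\bigl(\mathrm{Law}(\bU_J\mid\cF_I),\ \mathrm{Unif}_k(\bP_I)\bigr),
\]
where $\mathrm{Unif}_k(\bP_I)$ is the uniform law on orthonormal $k$-frames in that range. Thus $\Delta_k(I)$ is the largest advantage of any test that sees $\cF_I$ and tries to tell $k$ true eigenvectors from $k$ randomly redrawn ones.

\begin{theorem}\label{thm1}
Assume Condition 1. Let $1\le a<b\le r$, and let $\mathcal I$ be a family of disjoint windows in $\{a,\dots,b\}$, each of length at least $\max(k,3)$. Then
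\[
\sum_{I\in\mathcal I}\Delta_k(I)\leq\sqrt{2k}\,\Bigl\{\frac{2\,\E(\sigma_a-\sigma_b)}{\tau}+5\sqrt{N+p}\Bigr\}.
\]
Under (\ref{div}), the term $5\sqrt{N+p}$ can be replaced by $10\sqrt r$.
\end{theorem}

The right side does not depend on the number of windows. For $3\le m\le r$ and $k\le m$, call $\{1,\dots,m\}$, $\{m+1,\dots,2m\},\dots$ the \emph{standard windows}. There are $\lfloor r/m\rfloor$ of them, and we let $\bar\Delta_{k,m}$ be the average of $\Delta_k(I)$ over them.

\begin{corollary}\label{cor1}
Assume Condition 1 and $p=N$. With $\epsilon=\E\|\bY\|_*/(N^2\tau)+N^{-1/2}$, we have $\bar\Delta_{m,m}\le Cm^{3/2}\epsilon^{1/2}$. In particular, as $N\to\infty$, $\bar\Delta_{m,m}\to0$ for some $m=m_N\to\infty$ in each of the following cases.
\begin{itemize}
\item[(i)] $\tau$ is fixed and the entries of the matrices $\bY$ form a uniformly integrable family.
\item[(ii)] $\bY=\bA+\tau\bG$ with $\|\bA\|\le1$ and $N\tau\to\infty$.
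\end{itemize}
\end{corollary}

Case (i) allows any dependence compatible with Condition 1 and needs no second moment. Case (ii) asks nothing of the spectrum of $\bA$ except boundedness. Both reach known localization thresholds. Localized eigenvectors occur for independent entries with tail index below one \citep{ABL}, and for a random diagonal $\bA$ when $N\tau$ is polynomially small \citep{vSW}.

The usual forms of universality follow from properties of uniform frames. Suppose that $k$ is fixed, $|I|=m\to\infty$ and $\Delta_k(I)\to0$, and let $J\subset I$ have $k$ elements. For every deterministic $\bw\ne\mathbf 0$,
\[
\bigl(\sqrt m\,\bu_j^\top\bw/\|\bP_I\bw\|_2\bigr)_{j\in J}\ \longrightarrow\ N(\mathbf 0,\bI_k)
\]
in distribution. For $i,j\in J$ and every deterministic $\bM$ with $\|\bM\|\le1$, the difference $\bu_i^\top\bM\bu_j-1_{\{i=j\}}\tr(\bP_I\bM)/m$ tends to zero in probability. So does the largest coordinate of $\bu_j$ in any fixed orthonormal basis.

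Some windows must be exceptional in Theorem \ref{thm1}, since eigenvectors do not mix across a spectral gap. There are no exceptions where the eigenvalues are regularly spaced. Fix a constant $c_0\in(0,1)$ and a window $I=\{a,\dots,b\}$ of length $m\ge3$.

\medskip
{\bf Condition 2} (Regular Spectrum near $I$): There are $x_0\in\mathbb R$, $L\ge1$ and a $c_0^{-1}$-Lipschitz function $\varrho$ with values in $[c_0,c_0^{-1}]$ such that, with probability at least $1-r^{-2}$,
\begin{equation}\label{count}
\Bigl|\#\{j:\sigma_j>x\}-a+r\int_{x_0}^x\varrho\Bigr|\le L\qquad\text{for all } |x-x_0|\le c_0 .
\end{equation}
In the rectangular case we also require $x_0\ge2c_0$ and $\max(N,p)\le r/c_0$.

\begin{theorem}\label{thm2}
Assume Condition 2, and Condition 1 with $\tau\ge c_0/\sqrt r$. Then for $k\le m$,
\[
\Delta_k(I)\le C\sqrt{k(m+L)}\,(L/r)^{1/4}\log r,
\]
where $C$ depends only on $c_0$.
\end{theorem}

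For smooth ensembles, rigidity of the eigenvalues therefore implies universality of each individual eigenvector. Local laws give Condition 2 in the bulk with $L=r^{\varepsilon}$, for any $\varepsilon>0$, under their regularity assumptions. See \cite{KY17} for sample covariance matrices and \cite{EKS} for matrices with correlated entries.

\section{The Sample Rotation}
We return to (\ref{tot}). Let $\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of $\bSigma$.

\medskip
{\bf Condition 3} (Spikes over an Arbitrary Bulk): $\lambda_{s+1}\le\kappa\lambda_p$ for some integer $0\le s<p$ and some $\kappa\ge1$.
\medskip

The $s$ spikes may be of any size and need not be separated from the bulk. The bulk need not be flat or have a limiting distribution, and $\bdelta$ is arbitrary. Put $\kappa_\rho=\kappa/\min(1,4\rho)$.

We can write $\hat\bSigma^{tot}_\rho=\bY^\top\bY$, where $\bY$ has $N=n-1$ independent rows. The first $n-2$ have law $N(\mathbf 0,\bSigma/n)$, and the last is $\sqrt\rho\,\hat\bdelta^\top$. The vectors $\bu_1,\dots,\bu_r$ of Section 2, with $r=\min(n-1,p)$, are then the columns of $\hat\bU$ with nonzero eigenvalues. The remaining columns are not determined by the data.

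\begin{theorem}\label{thm3}
Under Condition 3, for all $n$, $p$, $3\le m\le r$ and $k\le m$,
\[
\bar\Delta_{k,m}\le\frac{4s+50\,m\sqrt{kn\kappa_\rho}}{r}.
\]
In particular, if $p\ge n/2$, $s=o(n)$ and $\kappa_\rho=O(1)$, then $\bar\Delta_{k,m}\to0$ whenever $km^2=o(n)$.
\end{theorem}

There is no upper restriction on $p$. A whole block of $o(n^{1/3})$ sample eigenvectors is typically a uniform basis of its span, and a single eigenvector is typically a uniform direction in the span of a block of length $o(n^{1/2})$. Neither exponent can be improved.

\begin{theorem}\label{thm4}
Let $n_1=n_2=p=n/2$, $\rho=1/4$ and $\bdelta=\mathbf 0$. Suppose that $k\le m\le p$ and $km^2/n\to\infty$. Then there are covariance matrices with all eigenvalues in $[1/3,12]$ for which $\bar\Delta_{k,m}\to1$.
\end{theorem}

We can now describe the rotated discriminant as a whole. For a vector $\bw$ and a window $I$ of length $m$, let $\nu_I(\bw)=\|\bP_I\bw\|_2/\sqrt m$ be the root mean square of the rotated coordinates in $I$.

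\begin{theorem}\label{thm5}
Assume Condition 3, and let $3\le m\le r$ and $0<\epsilon\le1$. There is a random set $\cE\subset\{1,\dots,r\}$ with
\[
\E|\cE|\le2s+20\,m\sqrt{n\kappa_\rho}/\epsilon,
\]
whose complement is a union of standard windows, such that the following holds. For every deterministic $\bw\in\mathbb R^p$, and in particular for $\bw=\bbeta$, an extension of the probability space carries a vector $\bg\sim N(\mathbf 0,\bI_r)$, independent of $(\bsigma,\cE,(\nu_I(\bw))_I)$, with
\[
\E\sum_{I:\,I\cap\cE=\emptyset}\ \sum_{j\in I}\bigl\{\bu_j^\top\bw-\nu_I(\bw)g_j\bigr\}^2\le\Bigl(\frac4m+16\epsilon^2\Bigr)\|\bw\|_2^2 .
\]
\end{theorem}

\begin{corollary}\label{cor2}
In the setting of Theorem \ref{thm5}, let $0<\alpha\le1$. Let $S\subset\{1,\dots,r\}$ be any random set with at most $\alpha m$ indices in each standard window. It may depend on the data and on $\bbeta$. Then
\[
\E\sum_{j\in S\setminus\cE}(\bu_j^\top\bbeta)^2\le\Bigl\{4\alpha\log\frac e\alpha+\frac8m+32\epsilon^2\Bigr\}\|\bbeta\|_2^2 .
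\]
\end{corollary}

Let $m$ and $1/\epsilon$ grow slowly. The sample rotation can then single out individual features only within a set of size about $s+\sqrt{n\kappa_\rho}$. Elsewhere it distributes the energy of $\bbeta$ among the windows, and inside each window the coordinates behave like white noise. A selection rule that keeps a small fraction of each window loses almost all of this energy, even if it knows $\bbeta$.

\medskip
{\bf Remark 1} (The exceptional set): The set $\cE$ depends on the data and the parameters, but not on $\bw$. It may carry most of the energy of $\bbeta$. This is the favorable case envisaged by \cite{HDF}, in which $\bbeta$ lies close to a few consistently estimated directions. Corollary \ref{cor2} shows that the rest of the spectrum creates no sparsity at scales finer than a window.

\medskip
{\bf Remark 2} (Other data): Theorems \ref{thm3} and \ref{thm5} use the normal model only to obtain (\ref{div}) and to bound one expected spread $\E(\sigma_a-\sigma_b)$. Given such a bound, their proofs apply to any signal observed in independent Gaussian noise, including mixtures, factor models and serially dependent observations.

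\section{Appendix}
Under Condition 1 the function $\Phi(\bM)=\tau^2\log f(\bM)+\frac12\|\bM\|_F^2$ is convex. Put $\bV=(\bv_1,\dots,\bv_r)$ and $\bU=(\bu_1,\dots,\bu_r)$. By the change of variables formula for the singular value or spectral decomposition, the law of $(\bV,\bU)$ given $\bsigma$ has density proportional to $f(\bV\mathrm{diag}(\bsigma)\bU^\top)$. The reference measure is the uniform law on pairs of orthonormal $r$-frames, or on single frames $\bV=\bU$ in the symmetric case. It lives on a compact manifold and is invariant under $(\bV,\bU)\mapsto(\bV\bR,\bU\bR)$ for $\bR\in\mathrm O(r)$.

For $i<j$, let $\cL_{ij}$ be the derivative at $t=0$ along
\[
(\bu_i,\bu_j)\mapsto(\bu_i\cos t+\bu_j\sin t,\ -\bu_i\sin t+\bu_j\cos t),
\]
with the same rotation applied to $(\bv_i,\bv_j)$. Define
\[
D_j=\bv_j^\top\nabla\Phi(\bY)\bu_j,\qquad d_j=\E(D_j\mid\bsigma).
\]
Theorem \ref{thm1} follows from three lemmas.

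\begin{lemma}\label{lem1}
Under Condition 1, for $i<j$,
\[
\E\{(\cL_{ij}\log f)^2\mid\bsigma\}\le2\tau^{-2}(\sigma_i-\sigma_j)(d_i-d_j).
\]
In particular, $d_1\ge d_2\ge\dots\ge d_r$.
\end{lemma}

{\bf Proof of Lemma \ref{lem1}}: Along the rotation $\|\bY\|_F$ is constant, and the first two derivatives of $\bY$ at $t=0$ are
\[
\dot\bY=(\sigma_i-\sigma_j)(\bv_j\bu_i^\top+\bv_i\bu_j^\top),\qquad
\ddot\bY=2(\sigma_i-\sigma_j)(\bv_j\bu_j^\top-\bv_i\bu_i^\top).
\]
Since $\Phi$ is convex,
\[
-\tau^2\cL_{ij}^2\log f=-\nabla^2\Phi[\dot\bY,\dot\bY]-\langle\nabla\Phi,\ddot\bY\rangle\le2(\sigma_i-\sigma_j)(D_i-D_j).
\]
By invariance, $\cL_{ij}^2f$ integrates to zero against the reference measure. Also $\cL_{ij}^2f/f=\cL_{ij}^2\log f+(\cL_{ij}\log f)^2$. Hence $\E\{(\cL_{ij}\log f)^2\mid\bsigma\}=-\E(\cL_{ij}^2\log f\mid\bsigma)$, which gives the bound. Its left side is nonnegative and $\sigma_i>\sigma_j$, so $d_i\ge d_j$. \hfill$\blacksquare$

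\medskip
For a window $I$, define the $\bsigma$-measurable quantity
\[
\theta_I=\tau^{-1}\sqrt{(\sigma_{\min I}-\sigma_{\max I})(d_{\min I}-d_{\max I})}.
\]
For $J\subset I$ with $|J|=k$, let $K_{I,J}$ be the relative entropy of $\mathrm{Law}(\bU_J\mid\cF_I)$ with respect to $\mathrm{Unif}_k(\bP_I)$.

\begin{lemma}\label{lem2}
Under Condition 1, if $|I|=m\ge3$, then
\[
\E(K_{I,J}\mid\bsigma)\le4k\theta_I^2,\qquad \Delta_k(I)\le\E\min(1,\sqrt{2k}\,\theta_I).
\]
\end{lemma}

{\bf Proof of Lemma \ref{lem2}}: Conditioning on $\cF_I$ fixes $\bsigma$ and the orbit of $(\bV,\bU)$ under the group $\mathrm O(m)$ acting on the columns in $I$. Choose a point of this orbit and write $(\bV_I,\bU_I)=(\bV_I^0\bR,\bU_I^0\bR)$. The conditional density $h$ of $\bR$ with respect to Haar measure is proportional to $f$ along the orbit. The $\cL_{ij}$ with $i,j\in I$ become the standard left-invariant vector fields on $\mathrm O(m)$.

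In the metric that makes these fields orthonormal, $\mathrm{SO}(m)$ has Ricci curvature $(m-2)/2$. By the criterion of \cite{BE}, every positive $C^1$ probability density $q$ on $\mathrm{SO}(m)$ satisfies
\begin{equation}\label{lsi}
\int q\log q\le\frac1{m-2}\sum_{i<j}\int\frac{(\cL_{ij}q)^2}{q}.
\end{equation}
The same inequality holds on $\mathrm O(m)$ if $q$ gives equal mass to the two components.

Let $\bar h(\bR)=\int h(\bR\mathbf Q)\,d\mathbf Q$, where $\mathbf Q$ is uniform on the subgroup $\mathrm O(m-k)$ acting on $I\setminus J$. Then $K_{I,J}=\int\bar h\log\bar h$. Changing the sign of a column does not change $\bY$, so $\bar h$ gives equal mass to the two components. Moreover $\cL_{ij}\bar h=0$ if $i,j\notin J$.

Let $\sum'$ run over the remaining pairs $i<j$, of which there are at most $k(m-1)$. Conjugation by $\mathbf Q$ is an isometry of the span of the corresponding generators. So the convex functional $q\mapsto\sum'\int(\cL_{ij}q)^2/q$ takes the same value at $h$ and at $h(\cdot\,\mathbf Q)$, and its value at $\bar h$ is no larger. By (\ref{lsi}),
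\[
K_{I,J}\le\frac1{m-2}\sum\nolimits'\E\{(\cL_{ij}\log f)^2\mid\cF_I\}.
\]
By Lemma \ref{lem1} and the monotonicity of both sequences, each term has conditional expectation at most $2\theta_I^2$ given $\bsigma$. Since $(m-1)/(m-2)\le2$, the first claim follows. The second follows from Pinsker's and Jensen's inequalities. \hfill$\blacksquare$

\begin{lemma}\label{lem3}
In the setting of Theorem \ref{thm1},
\[
\sum_{I\in\mathcal I}\E\theta_I\le2\,\E(\sigma_a-\sigma_b)/\tau+5\sqrt{N+p}.
\]
Under (\ref{div}), the last term can be replaced by $10\sqrt r$.
\end{lemma}

{\bf Proof of Lemma \ref{lem3}}: Put $W=(\sigma_a-\sigma_b)/\tau$. Suppose that
\begin{equation}\label{range}
(d_a-d_b)/\tau\le2W+2\Gamma
\end{equation}
for a random variable $\Gamma\ge0$. Both $(\sigma_j)$ and $(d_j)$ are nonincreasing and the windows are disjoint. The Cauchy--Schwarz inequality therefore gives
\[
\sum_{I\in\mathcal I}\theta_I\le\tau^{-1}\sqrt{(\sigma_a-\sigma_b)(d_a-d_b)}\le\sqrt{2W^2+2W\Gamma}\le2W+\Gamma .
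\]
It remains to prove (\ref{range}) with a suitable bound on $\E\Gamma$.

{\bf Part I:} Let $\bPsi=\nabla\log f(\bY)$. For fixed $\bM\in\mathbb M$, Condition 1 gives
\[
f(\bY+\bM)\ge f(\bY)\exp\{\langle\bPsi,\bM\rangle-\|\bM\|_F^2/(2\tau^2)\}.
\]
Integration over $\mathbb M$ yields $\E e^{\langle\bPsi,\bM\rangle}\le e^{\|\bM\|_F^2/(2\tau^2)}$. So for fixed unit vectors $\bv$ and $\bu$, the variable $\tau\bv^\top\bPsi\bu$ is sub-Gaussian with variance proxy one. The norm $\|\bPsi\|$ is at most twice the maximum of $\bv^\top\bPsi\bu$ over a product of $1/4$-nets with at most $9^{N+p}$ elements. Hence
\begin{equation}\label{score}
\tau\,\E\|\bPsi\|\le2\sqrt{2(N+p)\log9}\le5\sqrt{N+p}.
\end{equation}
Since $D_j=\sigma_j+\tau^2\bv_j^\top\bPsi\bu_j$, inequality (\ref{range}) holds with $\Gamma=\tau\,\E(\|\bPsi\|\mid\bsigma)$.

{\bf Part II:} Assume (\ref{div}). If $N=p$, Part I suffices. Otherwise, after transposing if necessary, let $r=N<p$. Differentiating the Gaussian convolution gives $\nabla\Phi(\bY)=\E(\bA\mid\bY)$.

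Given $\bA$, choose an orthonormal basis of $\mathbb R^p$ in which $\bA=(\bA_1,\mathbf 0)$ with $\bA_1$ of size $N\times N$. In this basis $\bY=(\bY_1,\tau\bG_2)$ and $\bY_1=\bA_1+\tau\bG_1$, where $\bG_1$ and $\bG_2$ are standard Gaussian. Put $y=\|\bY_1^\top\bv_j\|_2$ and $z=\tau\|\bG_2^\top\bv_j\|_2$, so that $\sigma_j^2=y^2+z^2$. Since $\bu_j=\bY^\top\bv_j/\sigma_j$,
\[
\bv_j^\top\bA\bu_j=\frac{y^2-\tau\bv_j^\top\bG_1\bY_1^\top\bv_j}{\sigma_j},
\qquad\text{so}\qquad
|\bv_j^\top\bA\bu_j-\varphi(z,\sigma_j)|\le\tau\|\bG_1\|,
\]
where $\varphi(z,\sigma)=(\sigma-z^2/\sigma)_+$. This function is $2$-Lipschitz in each argument. Let $z_0=\tau\sqrt{p-N}$ and
\[
\zeta=\sup_{\|\bv\|_2=1}\bigl|\|\bG_2^\top\bv\|_2-\sqrt{p-N}\bigr|.
\]
Then $|d_j-\varphi(z_0,\sigma_j)|\le\tau\Gamma$ with $\Gamma=\E(\|\bG_1\|+2\zeta\mid\bsigma)$, which implies (\ref{range}). The standard bounds for Gaussian matrices \citep{DS} give $\E\|\bG_1\|\le2\sqrt r$ and $\Pr(\zeta>\sqrt r+t)\le2e^{-t^2/2}$. Thus $\E\zeta\le4\sqrt r$ and $\E\Gamma\le10\sqrt r$. \hfill$\blacksquare$

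\medskip
{\bf Proof of Theorem \ref{thm1}}: Sum the second bound of Lemma \ref{lem2} over $\mathcal I$ and apply Lemma \ref{lem3}. \hfill$\blacksquare$

\medskip
{\bf Proof of Corollary \ref{cor1}}: We may assume $\epsilon\le1/16$. Take $a=\lceil N\sqrt\epsilon\rceil$ and $b=N+1-a$. Then $\sigma_a-\sigma_b\le2\|\bY\|_*/a$. By Theorem \ref{thm1}, the standard windows inside $\{a,\dots,b\}$ contribute at most $C\sqrt m\,N\sqrt\epsilon$ to $\sum_I\Delta_m(I)$. There are at most $2a$ others. Dividing by $\lfloor N/m\rfloor\ge N/(2m)$ gives the bound.

In case (i), truncating the entries at a level $t$ gives
\[
\E\|\bY\|_*\le tN^{3/2}+\sum_{i,j}\E|Y_{ij}|1_{\{|Y_{ij}|>t\}},
\]
which is $o(N^2)$ for $t=N^{1/4}$. In case (ii), $\E\|\bY\|_*\le N+\tau N^{3/2}=o(N^2\tau)$. So $\epsilon\to0$ in both cases. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem \ref{thm2}}: Constants in this proof depend on $c_0$. Condition 1 persists when $\tau$ decreases, so take $\tau=c_0/\sqrt r$. Put $\eta=\sqrt{L/r}$. We may assume that $(m+L)\eta$ is below a small constant, since otherwise the bound is trivial. Then $\eta$ is small and $(m+L)/(c_0r)\le\eta$. Let $\mathcal G$ be the event (\ref{count}). On $\mathcal G$,
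\begin{equation}\label{loc}
x_0-\eta\le\sigma_b<\sigma_a\le x_0+\eta,\qquad \sigma_a-\sigma_b\le C(m+L)/r.
\end{equation}
We bound $d_a-d_b$ by a difference of averages of the $d_j$ on the two sides of the window, and compute that difference by Stein's integration by parts.

Fix a nonzero smooth function $0\le\psi\le1$ supported in $[-1,1]$. Define
\[
\psi_\pm(x)=\psi\Bigl(\frac{x-x_0\mp2\eta}{\eta}\Bigr),\qquad M_\pm=\sum_j\psi_\pm(\sigma_j),\qquad \psi_\pm(\bY)=\sum_j\psi_\pm(\sigma_j)\bv_j\bu_j^\top,
\]
and $\xi(\bY)=M_-\psi_+(\bY)-M_+\psi_-(\bY)$. The field $\xi$ is smooth and bounded, with bounded divergence. By (\ref{score}) we may integrate by parts to get $\E\langle\bPsi,\xi\rangle=-\E\,\dv\xi$. The gradient $\nabla M_\mp=\psi_\mp'(\bY)$ is orthogonal to $\psi_\pm(\bY)$ because the supports are disjoint. Hence
\begin{equation}\label{stein}
\E\sum_{i,j}\psi_+(\sigma_i)\psi_-(\sigma_j)(d_i-d_j)=\E\langle\nabla\Phi,\xi\rangle=\E Z,
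\end{equation}
where
\[
Z=\sum_{i,j}\psi_+(\sigma_i)\psi_-(\sigma_j)(\sigma_i-\sigma_j)-\tau^2\{M_-\dv\psi_+(\bY)-M_+\dv\psi_-(\bY)\}.
\]
Write $\phi[x,y]=\{\phi(x)-\phi(y)\}/(x-y)$, with $\phi[x,x]=\phi'(x)$. The divergence of a spectral function is (see \citealp{CST} for the rectangular case)
\[
\dv\psi_\pm(\bY)=\frac12Q_\pm+\frac12\sum_i\psi_\pm'(\sigma_i)+\sum_i\psi_\pm(\sigma_i)\gamma(\sigma_i),\qquad Q_\pm=\sum_{i,j}\psi_\pm[\sigma_i,\sigma_j].
\]
Here $\gamma=0$ in the symmetric case, and $\gamma(x)=\sum_j(x+\sigma_j)^{-1}+(|N-p|-\frac12)/x$ in the rectangular case. For $|x-x_0|\le c_0$, both $|\gamma|$ and $|\gamma'|$ are at most $Cr$. In particular $|Z|\le Cr^2/\eta$ always. Since $r\eta^2=L\ge1$, this gives
\begin{equation}\label{bad}
\E|Z|1_{\mathcal G^c}\le C/\eta\le Cr^2\eta^3 .
\end{equation}

Now work on $\mathcal G$. By (\ref{count}), $M_\pm=r\int\psi_\pm\varrho+O(L)$. Therefore
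\begin{equation}\label{M}
cr\eta\le M_\pm\le Cr\eta,\qquad|M_+-M_-|\le Cr\eta^2,\qquad\sum_i|\psi_\pm'(\sigma_i)|\le Cr.
\end{equation}
We claim that
\begin{equation}\label{Q}
|Q_\pm|\le Cr^2\eta\log^2r,\qquad|Q_+-Q_-|\le Cr^2\eta^2\log^2r.
\end{equation}
To prove this, translate so that $x_0=0$, and put $\psi_0(x)=\psi(x/\eta)$ and $h_\pm(x)=\sum_j\psi_0[x,\sigma_j\mp2\eta]$. For every $y\ge\eta$, at most $Cry$ of the $\sigma_j$ lie in $[-y,y]$. Consequently $\sum_j(\eta+|\sigma_j|)^{-1}\le Cr\log r$. If $|x|\le2\eta$, then $|\partial_x^l\psi_0[x,y]|\le C\eta^{-l}/(\eta+|y|)$ for $l=0,1,2$. If $|x|>2\eta$, then $\psi_0[x,y]=\psi_0(y)/(y-x)$. In both cases
\[
|h_\pm^{(l)}(x)|\le\frac{Cr\eta\log r}{(\eta+|x|)^{l+1}},\qquad l=0,1,2.
\]
Since $Q_\pm=\sum_ih_\pm(\sigma_i\mp2\eta)$, the first bound in (\ref{Q}) follows.

For the second, put $h=h_++h_-$ and $\chi(x)=h(x-2\eta)-h(x+2\eta)$. The symmetry of $\psi_0[\cdot,\cdot]$ gives $Q_+-Q_-=\sum_i\chi(\sigma_i)$, and
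\[
|\chi^{(l)}(x)|\le\frac{Cr\eta^2\log r}{(\eta+|x|)^{l+2}},\qquad l=0,1.
\]
The terms with $|\sigma_i|\ge c_0$ contribute at most $Cr^2\eta^2\log r$. By (\ref{count}) and integration by parts, the others sum to $r\int_{-c_0}^{c_0}\chi\varrho$ up to an error $CLr\log r=Cr^2\eta^2\log r$. The integral $\int_{-c_0}^{c_0}\chi$ is a difference of integrals of $h$ over intervals of length $4\eta$ around $\pm c_0$, so it is $O(r\eta^2\log r)$. Finally $\int_{-c_0}^{c_0}|\chi(x)||\varrho(x)-\varrho(0)|\,dx\le Cr\eta^2\log^2r$. This proves (\ref{Q}).

We can now bound $Z$ on $\mathcal G$. Its first sum, and the terms involving $\gamma$, are each at most $C\eta M_+M_-\le Cr^2\eta^3$ in absolute value. The terms involving $\psi_\pm'$ are at most $Cr\eta\le Cr^2\eta^3$. By (\ref{M}) and (\ref{Q}), $\tau^2|M_-Q_+-M_+Q_-|\le Cr^2\eta^3\log^2r$. With (\ref{bad}) we obtain $\E Z\le Cr^2\eta^3\log^2r$.

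Every term on the left of (\ref{stein}) is nonnegative by Lemma \ref{lem1}. On $\mathcal G$, by (\ref{loc}), the nonzero terms have $i\le a$ and $j\ge b$, so their sum is at least $M_+M_-(d_a-d_b)$. Hence $\E(d_a-d_b)1_{\mathcal G}\le C\eta\log^2r$, and (\ref{loc}) gives
\[
\E\theta_I^21_{\mathcal G}\le C(m+L)\eta\log^2r.
\]
By Lemma \ref{lem2}, $\Delta_k(I)\le r^{-2}+(2k\,\E\theta_I^21_{\mathcal G})^{1/2}$, which proves the theorem. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem \ref{thm3}}: The last row of $\bY$ has covariance $\rho n\bSigma/(n_1n_2)\succeq4\rho\bSigma/n$. Hence (\ref{div}) holds with $\tau^2=\lambda_p\min(1,4\rho)/n$. Put $a=s+2$ and $b=r-s-1$. If $a\ge b$ the asserted bound exceeds one, so assume $a<b$.

Let $\bSigma_0$ be obtained from $\bSigma$ by lowering its $s$ largest eigenvalues to $\lambda_{s+1}$. Then $\bY$ can be coupled to differ from $\bY_0=\bG\bSigma_0^{1/2}/\sqrt n$, with $\bG$ standard Gaussian of size $N\times p$, by a matrix of rank at most $s+1$. By Weyl's inequalities,
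\[
\sigma_a-\sigma_b\le\sigma_1(\bY_0)-\sigma_r(\bY_0).
\]
If $p<N$, the expectation of the right side is at most $\sqrt{\lambda_{s+1}/n}\,\E\|\bG\|\le2\sqrt{\lambda_{s+1}}$. If $p\ge N$, we use the Chevet--Gordon inequalities \citep{Go}. They state that the expected maximum and the expected minimum of $\|\bSigma_0^{1/2}\bG^\top\bv\|_2$ over unit vectors $\bv$ both lie within $\sqrt{N\lambda_{s+1}}$ of $\E\|\bSigma_0^{1/2}\bg\|_2$, where $\bg\sim N(\mathbf 0,\bI_p)$. So $\E(\sigma_a-\sigma_b)\le2\sqrt{\lambda_{s+1}}$ in both cases.

Let $\mathcal I$ be the family of standard windows inside $\{a,\dots,b\}$. Lemma \ref{lem3} gives
\begin{equation}\label{sum}
\sum_{I\in\mathcal I}\E\theta_I\le4\sqrt{n\kappa_\rho}+10\sqrt n\le14\sqrt{n\kappa_\rho}.
\end{equation}
By Lemma \ref{lem2}, $\sum_{I\in\mathcal I}\Delta_k(I)\le20\sqrt{kn\kappa_\rho}$. At most $2(s+1)/m+2$ standard windows are not in $\mathcal I$. Dividing by $\lfloor r/m\rfloor\ge r/(2m)$ completes the proof. \hfill$\blacksquare$

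\medskip
{\bf Proof of Theorem \ref{thm4}}: Since $m^3\ge km^2$, we have $m\ge n^{1/3}$ for large $n$. Since $\Delta_k$ is nondecreasing in $k$, we may replace $k$ by $\min(k,\lfloor m/3\rfloor)$. The matrix $\bY$ now has $n-1$ independent rows $\by_l^\top$ with law $N(\mathbf 0,\bSigma/n)$.

Draw $\bOmega=\bSigma^{-1}$ from the Wishart law $W_p(n+1,\bI/n)$. By the bounds of \cite{DS}, with probability tending to one the eigenvalues of $\bSigma$ lie in $[1/3,12]$ and all $\sigma_j^2$ lie in $[1/40,36]$.

{\bf Part I:} We first show that the eigenvalues do not crowd, by the argument of \cite{ESY}. Condition on $\bSigma\succeq\bI/3$. Let $\eta=m/(400n)$, $x\in[1/40,36]$ and $z=x+\mathrm i\eta$, and let $M$ be the number of $\sigma_j^2$ in $[x-\eta,x+\eta]$. Let $\mathbf S_l=\bY^\top\bY-\by_l\by_l^\top$, and let $\boldsymbol\Pi_l$ be its spectral projection for that interval. It is independent of $\by_l$ and has rank at least $M-1$. The Schur complement formula gives
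\[
(\bY\bY^\top-z)^{-1}_{ll}=-\{z+z\,\by_l^\top(\mathbf S_l-z)^{-1}\by_l\}^{-1}.
\]
For $t\ge0$, the imaginary part of $z/(t-z)$ is $t\eta/|t-z|^2\ge0$, and it is at least $1/(160\eta)$ when $|t-x|\le\eta$. Therefore
\[
M\le2\eta\,\mathrm{Im}\,\tr(\bY\bY^\top-z)^{-1}\le320\,\eta^2\sum_l\|\boldsymbol\Pi_l\by_l\|_2^{-2}.
\]
By a chi-square tail bound, outside an event of probability $ne^{-cm}$ we have $\|\boldsymbol\Pi_l\by_l\|_2^2\ge m/(30n)$ for every $l$ with $\mathrm{rank}\,\boldsymbol\Pi_l\ge m/5$. Then $M\ge m/4$ would imply $M\le9600\,\eta^2n^2/m<m/4$, so in fact $M<m/4$. A union bound over a grid of values of $x$ with spacing $\eta$ shows that, with probability tending to one,
\begin{equation}\label{space}
\sigma_i^2-\sigma_j^2\ge\eta\qquad\text{whenever } j-i\ge m/4 .
\end{equation}

{\bf Part II:} Put $\mathbf C=(\bI+\bY^\top\bY)^{-1}$. Given $\bY$, the law of $\bOmega$ is $W_p(2n,\mathbf C/n)$. Let $\boldsymbol\Pi$ be a projection of rank $k$ determined by $\bY$ and independent randomness. Given $(\bY,\boldsymbol\Pi)$, the variable $\frac12\tr(\boldsymbol\Pi\bOmega)$ has mean $\tr(\boldsymbol\Pi\mathbf C)$ and variance $\tr\{(\boldsymbol\Pi\mathbf C)^2\}/n\le k/n$.

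Fix a window $I$, number its indices $1,\dots,m$, and take $J=\{1,\dots,k\}$. The corresponding eigenvalues $c_j=1/(1+\sigma_j^2)$ of $\mathbf C$ increase with $j$. For a $k$-frame with projection $\boldsymbol\Pi$, consider the statistic
\[
T=\tfrac12\tr(\boldsymbol\Pi\bOmega)-\sum_{j\le k}c_j.
\]
For the true frame $\bU_J$ its conditional mean is zero. For a frame drawn from $\mathrm{Unif}_k(\bP_I)$, put $\pi_j=\bu_j^\top\boldsymbol\Pi\bu_j\in[0,1]$, so that $\sum_{j\le m}\pi_j=k$. The conditional mean of $T$ is then
\[
\sum_{j\le k}(1-\pi_j)(c_k-c_j)+\sum_{j>k}\pi_j(c_j-c_k)\ge\frac{\eta}{37^2}\sum_{j>2m/3}\pi_j,
\]
where we used $k\le m/3$ and (\ref{space}). The last sum has mean at least $k/3$ and standard deviation at most $Ck/\sqrt m$. So with probability tending to one the conditional mean is at least $c\,km/n$. This is of larger order than $\sqrt{k/n}$, because $km^2/n\to\infty$.

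By Chebyshev's inequality, the test $T>c\,km/(2n)$ separates the two frames with error probabilities tending to zero, uniformly in $I$. For given $\bSigma$, it uses only $\bsigma$ and the frame. Hence the expectation of $\bar\Delta_{k,m}$ over $\bSigma$ tends to one. Since the spectrum of $\bSigma$ lies in $[1/3,12]$ with probability tending to one, a deterministic sequence with the stated properties exists. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem \ref{thm5}}: Let $\mathcal I$ be as in the proof of Theorem \ref{thm3}; it may be empty. Let $\cF$ be generated by $\bsigma$, the matrices $\bV_I\bU_I^\top$ for $I\in\mathcal I$, and the pairs $(\bv_j,\bu_j)$ outside these windows. Then $\cF\subset\cF_I$ for all $I\in\mathcal I$. Call $I\in\mathcal I$ \emph{good} if $\E(K_{I,I}\mid\cF)\le4m\epsilon^2$, and let $\cE$ be the complement of the union of the good windows. By Lemma \ref{lem2} and Markov's inequality,
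\[
\Pr(I\text{ is not good}\mid\bsigma)\le\min(1,\theta_I^2/\epsilon^2)\le\theta_I/\epsilon.
\]
At most $2(s+1+m)$ indices lie outside the windows of $\mathcal I$. The bound on $\E|\cE|$ now follows from (\ref{sum}). Both $\cE$ and the numbers $\nu_I=\nu_I(\bw)$ are $\cF$-measurable.

We may assume $\bw\ne\mathbf 0$, so that all $\nu_I>0$ almost surely. Condition on $\cF$ and treat the good windows in order. Let $\mathcal H_I\subset\cF_I$ be generated by $\cF$ and the eigenvectors in the earlier windows. Put $\boldsymbol\omega_I=\bU_I^\top\bw/\|\bU_I^\top\bw\|_2$, and let $\chi_I$ be an independent chi variable with $m$ degrees of freedom. If $\bU_I$ were uniform, $\chi_I\boldsymbol\omega_I$ would be standard normal. By data processing and convexity, the law of $\chi_I\boldsymbol\omega_I$ given $\mathcal H_I$ has relative entropy at most $\E(K_{I,I}\mid\mathcal H_I)$ with respect to $N(\mathbf 0,\bI_m)$.

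The inequality of \cite{Ta} states that a law with relative entropy $K$ with respect to $N(\mathbf 0,\bI_m)$ can be coupled to it with mean squared distance at most $2K$. Apply it conditionally on $\mathcal H_I$, using fresh randomness in each window. This yields a vector $\bg_I$ that is standard normal given $\mathcal H_I$ and the earlier $\bg_{I'}$, and satisfies
\[
\E(\|\chi_I\boldsymbol\omega_I-\bg_I\|_2^2\mid\cF)\le8m\epsilon^2 .
\]
Fill the coordinates in $\cE$ with independent standard normal variables. The resulting $\bg$ is standard normal and independent of $\cF$.

Finally, $\bU_I^\top\bw=\nu_I\sqrt m\,\boldsymbol\omega_I$ and $\E(\chi_I-\sqrt m)^2\le\E(\chi_I^2-m)^2/m=2$. Thus for a good window
\[
\E(\|\bU_I^\top\bw-\nu_I\bg_I\|_2^2\mid\cF)\le\nu_I^2(4+16m\epsilon^2).
\]
Summing and using $\sum_Im\nu_I^2\le\|\bw\|_2^2$ proves the theorem. \hfill$\blacksquare$

\medskip
{\bf Proof of Corollary \ref{cor2}}: Put $t=2\log(1/\alpha)$. In every good window,
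\[
\sum_{j\in S\cap I}g_j^2\le\alpha mt+\sum_{j\in I}(g_j^2-t)_+ .
\]
The right side is independent of $\cF$ and has mean at most $\alpha mt+2me^{-t/2}=2\alpha m\log(e/\alpha)$. Now use $(\bu_j^\top\bbeta)^2\le2\nu_I^2g_j^2+2(\bu_j^\top\bbeta-\nu_Ig_j)^2$ and Theorem \ref{thm5} with $\bw=\bbeta$. \hfill$\blacksquare$

\begin{thebibliography}{99}\small
\bibitem[Aggarwal et al.(2022)]{ABL} Aggarwal, A., Bordenave, C. and Lopatto, P. (2022). Mobility edge for L\'evy matrices. arXiv:2210.09458.
\bibitem[Aggarwal et al.(2021)]{ALM} Aggarwal, A., Lopatto, P. and Marcinek, J. (2021). Eigenvector statistics of L\'evy matrices. \emph{Ann. Probab.} {\bf 49}.
\bibitem[Backhausz and Szegedy(2019)]{BS} Backhausz, \'A. and Szegedy, B. (2019). On the almost eigenvectors of random regular graphs. \emph{Ann. Probab.} {\bf 47}.
\bibitem[Bakry and \'Emery(1985)]{BE} Bakry, D. and \'Emery, M. (1985). Diffusions hypercontractives. \emph{S\'eminaire de Probabilit\'es XIX}. Springer.
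\bibitem[Benigni(2020)]{Be} Benigni, L. (2020). Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 56}.
\bibitem[Benigni and Lopatto(2026)]{BL} Benigni, L. and Lopatto, P. (2026). Quantitative eigenvector universality for generalized Wigner matrices. arXiv:2606.06419.
\bibitem[Bloemendal et al.(2016)]{BKYY} Bloemendal, A., Knowles, A., Yau, H.-T. and Yin, J. (2016). On the principal components of sample covariance matrices. \emph{Probab. Theory Related Fields} {\bf 164}.
\bibitem[Bourgade and Yau(2017)]{BY} Bourgade, P. and Yau, H.-T. (2017). The eigenvector moment flow and local quantum unique ergodicity. \emph{Comm. Math. Phys.} {\bf 350}.
\bibitem[Cai and Liu(2011)]{CL} Cai, T. and Liu, W. (2011). A direct estimation approach to sparse linear discriminant analysis. \emph{J. Amer. Statist. Assoc.} {\bf 106}.
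\bibitem[Cand\`es et al.(2013)]{CST} Cand\`es, E. J., Sing-Long, C. A. and Trzasko, J. D. (2013). Unbiased risk estimates for singular value thresholding and spectral estimators. \emph{IEEE Trans. Signal Process.} {\bf 61}.
\bibitem[Chen and Tang(2021)]{CT} Chen, Y.-J. and Tang, M. (2021). Classification of high-dimensional data with spiked covariance matrix structure. arXiv:2110.01950.
\bibitem[Davidson and Szarek(2001)]{DS} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, Vol. I. North-Holland.
\bibitem[Ding et al.(2024)]{DLY} Ding, X., Li, Y. and Yang, F. (2024). Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. arXiv preprint.
\bibitem[Erd\H{o}s et al.(2019)]{EKS} Erd\H{o}s, L., Kr\"uger, T. and Schr\"oder, D. (2019). Random matrices with slow correlation decay. \emph{Forum Math. Sigma} {\bf 7}.
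\bibitem[Erd\H{o}s et al.(2009)]{ESY} Erd\H{o}s, L., Schlein, B. and Yau, H.-T. (2009). Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices. \emph{Ann. Probab.} {\bf 37}.
\bibitem[Fan et al.(2012)]{FFT} Fan, J., Feng, Y. and Tong, X. (2012). A road to classification in high dimensional space: the regularized optimal affine discriminant. \emph{J. R. Statist. Soc. B} {\bf 74}.
\bibitem[Foini and Kurchan(2019)]{FK} Foini, L. and Kurchan, J. (2019). Eigenstate thermalization hypothesis and out of time order correlators. \emph{Phys. Rev. E} {\bf 99}.
\bibitem[Gordon(1985)]{Go} Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} {\bf 50}.
\bibitem[Guo et al.(1988)]{GPV} Guo, M. Z., Papanicolaou, G. C. and Varadhan, S. R. S. (1988). Nonlinear diffusion limit for a system with nearest neighbor interactions. \emph{Comm. Math. Phys.} {\bf 118}.
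\bibitem[Hao et al.(2015)]{HDF} Hao, N., Dong, B. and Fan, J. (2015). Sparsifying the Fisher linear discriminant by rotation. \emph{J. R. Statist. Soc. B} {\bf 77}. arXiv:1408.4475.
\bibitem[Knowles and Yin(2013)]{KY13} Knowles, A. and Yin, J. (2013). Eigenvector distribution of Wigner matrices. \emph{Probab. Theory Related Fields} {\bf 155}.
\bibitem[Knowles and Yin(2017)]{KY17} Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} {\bf 169}.
\bibitem[Ledoit and P\'ech\'e(2011)]{LP} Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. \emph{Probab. Theory Related Fields} {\bf 151}.
\bibitem[Marcinek and Yau(2022)]{MY} Marcinek, J. and Yau, H.-T. (2022). High dimensional normality of noisy eigenvectors. \emph{Comm. Math. Phys.} {\bf 395}.
\bibitem[Nykyforchyn(2026)]{Ny} Nykyforchyn, A. (2026). Eigenstate thermalization hypothesis for sample covariance matrices with general covariance. arXiv:2612.09201.
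\bibitem[Talagrand(1996)]{Ta} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} {\bf 6}.
\bibitem[Tao and Vu(2012)]{TV} Tao, T. and Vu, V. (2012). Random matrices: universal properties of eigenvectors. \emph{Random Matrices Theory Appl.} {\bf 1}.
\bibitem[von Soosten and Warzel(2018)]{vSW} von Soosten, P. and Warzel, S. (2018). The phase transition in the ultrametric ensemble and local stability of Dyson Brownian motion. \emph{Electron. J. Probab.} {\bf 23}.
\end{thebibliography}
\end{document}
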